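# THE SPECTRAL TYPE OF PRECONDITIONED ELLIPTIC OPERATORS WITH A SCALAR $H^1$ COEFFICIENT, AND THE CONVERGENCE OF THE CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Introduction.** In 1967 Daniel [1], following [2], [3], analyzed the conjugate gradient (CG) method in Hilbert space and applied it to elliptic equations, with one Poisson solve per step. For $-\operatorname{div}(\alpha\nabla x)=f$ with $0<a\le\alpha\le A$, his iteration acts on $T=\Delta^{-1}\operatorname{div}\alpha\nabla$. He bounded its convergence factor by

$$q=\frac{\sqrt A-\sqrt a}{\sqrt A+\sqrt a},$$

and proved superlinear convergence whenever the preconditioned operator is a compact perturbation of a multiple of the identity; see [4] for later developments. These are upper bounds. The actual course of the iteration is determined by the spectral measure of the initial residual [5].

The spectrum of $T$ is now known as a set. It contains the values of $\alpha$ at points of continuity [6], and there is a formula for it for continuous tensor coefficients [7], [8]. The finite element eigenvalues lie close to the nodal values of $\alpha$ [9]. These results do not decide whether the spectrum is pure point, absolutely continuous or singular continuous. They therefore leave open whether CG can terminate, or converge superlinearly, for suitable data.

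We determine the spectral type for every bounded nonconstant scalar coefficient $\alpha\in H^1$, on any bounded domain in dimension $N\ge2$. The absolutely continuous part fills the interval between the essential bounds of $\alpha$ with infinite multiplicity, and the singular part is confined to the set where $\nabla\alpha=0$. In particular, *if $\nabla\alpha\ne0$ almost everywhere, then $T$ is unitarily equivalent to multiplication by $\alpha$ on $L^2$.* The same holds for systems $D^*\alpha D$ preconditioned by $D^*D$, where $D$ is of first order with nonvanishing principal symbol. It fails if $H^1$ is replaced by $W^{1,p}$ with $p<2$. For the Dirichlet Laplacian and smooth $\alpha$ with $\nabla\alpha\neq0$ almost everywhere, we give the diagonalizing map explicitly.

It follows that CG neither terminates nor converges superlinearly for any initial error having energy where $\nabla\alpha\ne0$. The ratio of successive errors tends to exactly $q$ for almost all data. For the conductivity equation with a harmonic initial guess, it does so for all nonconstant boundary data, provided $\alpha$ is also continuous and constant on the boundary. In the smooth case we also find the asymptotic shape of the residuals for such data.

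The closest spectral results known to us come from wave propagation. The continuous spectrum of stratified media appears in Barston's work on cold plasmas [10], and resonant solutions across a smooth level curve are treated in [11]. Smooth operators of order zero on closed manifolds have, under dynamical hypotheses, absolutely continuous spectrum near a regular value apart from finitely many eigenvalues [12], [13]. Our main theorem needs no such smoothness and includes boundaries and critical values. It is an analogue of Rosenblum's theorem on Toeplitz operators [14]. We construct wave operators by Cook's method [15]; the new ingredient is the identity in Lemma 1.2.1.

Throughout, the equation is linear, the arithmetic is exact, and the operator differs from its preconditioner by a scalar weight. Section 1.4 shows that the last restriction cannot be dropped.

## 1. The preconditioned operator.

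**1.0. Setting; the main theorem.** Unless the contrary is stated, *$S$ is a bounded connected open subset of $\mathbb R^N$ or a flat $N$-torus, $N\ge2$, and $\alpha$ is a real function in $H^1(S)$ whose essential infimum and supremum satisfy $0<a<A<\infty$.* Put $S_*=\{s:\nabla\alpha(s)\ne0\}$.

Let $\mathfrak D$ be the space of all bounded functions in $H^1(S;\mathbb C^m)$ (natural or periodic boundary conditions), or of those with compact support (Dirichlet conditions). Let

$$D\theta=\sum_{j=1}^N B_j\frac{\partial\theta}{\partial s_j}+B_0\theta ,$$

where the $B_j$ are real, bounded, measurable $m'\times m$ matrices. *We assume that, for almost every $s$, $\sum_{j\ge1}\xi_jB_j(s)\ne0$ for all real $\xi\ne0$.*

Let $\mathfrak H$ be the closure of $D\mathfrak D$ in $L^2(S;\mathbb C^{m'})$, and $P$ the orthogonal projection onto $\mathfrak H$. Unmarked norms and inner products are those of $L^2$, the latter being linear in the first argument.

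DEFINITION 1.0.1. $Tu=P(\alpha u)$ for $u\in\mathfrak H$.

Thus $T$ is self-adjoint, commutes with complex conjugation, and satisfies $aI\le T\le AI$. With $u=Dx$, the weak form of $D^*\alpha Dx=f$ is $Tu=g$, where $g\in\mathfrak H$ represents $f$. Applying $P$ amounts to one solve with $D^*D$.

The choice $D=\nabla$ gives Poisson preconditioning. The choice $Dx=(\nabla x,\sqrt{\gamma/\alpha}\,x)$, with bounded $\gamma\ge0$, gives $-\operatorname{div}\alpha\nabla+\gamma$ preconditioned by $-\Delta+\gamma/\alpha$. Other choices give $\operatorname{curl}\alpha\operatorname{curl}$, and elasticity with variable Young's modulus and fixed Poisson ratio.

Write $\mu_u$ for the spectral measure of $u$ relative to $T$, and $\mu_u'$ for the density of its absolutely continuous part. We call $u$ *singular* if $\mu_u$ is carried by a Lebesgue null set. Eigenvectors are singular.

THEOREM 1.0.1. (i) *The absolutely continuous part of $T$ is unitarily equivalent to multiplication by $\lambda$ on $L^2([a,A];\ell^2)$.*

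(ii) *If $u$ is singular, then $\phi(T)u=\phi(\alpha)u$ for every bounded Borel function $\phi$, and $u=0$ almost everywhere on $S_*$.*

(iii) *If $\nabla\alpha\ne0$ almost everywhere, then $T$ is purely absolutely continuous and is unitarily equivalent to multiplication by $\alpha$ on $L^2(S)$.*

The proof occupies §§1.1 and 1.2.

**1.1. Level sets; wave operators.** Put $G=\sum_{j\ge1}(\partial\alpha/\partial s_j)B_j$. If $\theta\in\mathfrak D$ and $t$ is real, then $e^{it\alpha}\theta\in\mathfrak D$, and so

$$e^{it\alpha}(D\theta+itG\theta)=D(e^{it\alpha}\theta)\in\mathfrak H. \tag{1.1.1}$$

Let $\mathfrak W$ be the closure of $G\mathfrak D$ in $L^2$. Its elements vanish off $S_*$. By dominated convergence it contains $G\theta$ for every bounded measurable $\theta$, and hence it is invariant under multiplication by bounded functions.

The first lemma is a classical consequence of the chain rule.

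LEMMA 1.1.1. *Let $S'\subset S$ be open and connected, let $a',A'$ be the essential bounds of $\alpha$ on $S'$, and let $\Sigma\subset\mathbb R$ be a Borel set. Then $S'\cap S_*\cap\alpha^{-1}(\Sigma)$ is null if and only if $\Sigma\cap[a',A']$ is null.*

*Proof.* If $\Phi(t)=\int_0^t\phi$, then $\nabla\Phi(\alpha)=\phi(\alpha)\nabla\alpha$. This holds for continuous $\phi$ and is preserved under bounded pointwise limits, so it holds for $\phi=1_\Sigma$. The first condition therefore says that $\Phi(\alpha)$ is constant on $S'$. Since $\Phi$ is continuous and nondecreasing, this is equivalent to $\Phi(a')=\Phi(A')$. ∎

LEMMA 1.1.2. *Multiplication by $\alpha$, on $\mathfrak W$ or on $L^2(S_*)$, is unitarily equivalent to multiplication by $\lambda$ on $L^2([a,A];\ell^2)$.*

*Proof.* Both operators have spectrum in $[a,A]$, and they are absolutely continuous by Lemma 1.1.1. It remains to show that their multiplicity is infinite almost everywhere.

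Each space contains an element $v$ that is nonzero almost everywhere on $S_*$. In $\mathfrak W$ take $v=G\theta$, where $\theta(s)$ is the first coordinate vector not annihilated by $G(s)$.

Let $a<a'<A'<A$ and $n\ge1$. Choose $n$ distinct density points of $\{\alpha<a'\}$ and $n$ of $\{\alpha>A'\}$. Since $N\ge2$, we can join each point of the first kind to one of the second by disjoint arcs in $S$. These have disjoint connected open neighborhoods $S_1,\dots,S_n$.

The vectors $1_{S_j}v$ generate mutually orthogonal cyclic subspaces. By Lemma 1.1.1 each has a spectral measure equivalent to Lebesgue measure on an interval containing $[a',A']$. The multiplicity is thus at least $n$ almost everywhere on $[a',A']$. ∎

LEMMA 1.1.3. *For $v\in\mathfrak W$ the limits*

$$W_\pm v=\lim_{t\to\pm\infty}e^{-itT}Pe^{it\alpha}v$$

*exist. They define isometries of $\mathfrak W$ into $\mathfrak H$ with $\phi(T)W_\pm=W_\pm\phi(\alpha)$ for bounded Borel $\phi$. For $\theta\in\mathfrak D$ and $t>0$,*

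$$\|e^{itT}W_+G\theta-e^{it\alpha}G\theta\|\le 2\|D\theta\|/t. \tag{1.1.2}$$

*Proof.* By (1.1.1), $v(t)=e^{it\alpha}(G\theta+(it)^{-1}D\theta)$ lies in $\mathfrak H$ for $t\ne0$. So does its derivative, and therefore

$$v'(t)=Pv'(t)=iTv(t)+it^{-2}Pe^{it\alpha}D\theta .$$

The derivative of $e^{-itT}v(t)$ thus has norm at most $t^{-2}\|D\theta\|$. Also $\|v(t)-e^{it\alpha}G\theta\|=\|D\theta\|/|t|$. These facts give the limits for $v=G\theta$, the equality $\|W_\pm G\theta\|=\|G\theta\|$, and (1.1.2).

The limits extend to $\mathfrak W$ by density. A shift of $t$ gives $e^{i\tau T}W_\pm=W_\pm e^{i\tau\alpha}$ for all real $\tau$, which implies the intertwining relation. ∎

**1.2. The singular part.** For $u\in\mathfrak H$ put

$$F(t)=e^{-it\alpha}e^{itT}u .$$

Then $\|F(t)\|=\|u\|$, $\|F''(t)\|\le4A^2\|u\|$, and

$$F'(t)=-ie^{-it\alpha}(I-P)\,\alpha\, e^{itT}u. \tag{1.2.1}$$

In particular $F'(0)\perp\mathfrak H$, so that

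$$|\langle F(t)-u,v\rangle|\le2\min(1,A^2t^2)\,\|u\|\,\|v\|,\qquad v\in\mathfrak H. \tag{1.2.2}$$

LEMMA 1.2.1. *Let $u\in\mathfrak H$, $\theta\in\mathfrak D$ and $k(t)=\langle F(t)-u,D\theta\rangle$. For every $\tau>0$,*

$$i\langle u,W_+G\theta\rangle-i\langle F(-\tau),G\theta\rangle=\frac{k(-\tau)}{\tau}+\int_{-\tau}^\infty\frac{k(t)}{t^2}\,dt. \tag{1.2.3}$$

*Consequently*

$$i\langle u,(W_+-W_-)G\theta\rangle=\int_{-\infty}^\infty\frac{\langle F(t)-u,D\theta\rangle}{t^2}\,dt. \tag{1.2.4}$$

*Proof.* By (1.2.1) and (1.1.1), $F'(t)$ is orthogonal to $D\theta+itG\theta$. With $\psi(t)=\langle F(t),G\theta\rangle$, this reads $k'(t)=it\,\psi'(t)$. Lemma 1.1.3 gives $\psi(t)\to\langle u,W_\pm G\theta\rangle$ as $t\to\pm\infty$.

Integrate $i\psi'=k'/t$ by parts over $(-\tau,\infty)$. By (1.2.2) there is no boundary term at $0$ or at $\infty$, and we obtain (1.2.3). Letting $\tau\to\infty$ gives (1.2.4). ∎

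*Proof of Theorem* 1.0.1. By Lemmas 1.1.2 and 1.1.3, the range of $W_+$ reduces $T$, and on it $T$ is absolutely continuous with infinite multiplicity on $[a,A]$. Since $\mathfrak H$ is separable and $\operatorname{spec}(T)\subset[a,A]$, assertion (i) follows.

Let $u$ be singular. The ranges of $W_\pm$ lie in the absolutely continuous subspace, so the left side of (1.2.4) vanishes for every $\theta$. By (1.2.2) we may let $D\theta$ tend to $u$ on the right side. Taking real parts and using $\|F(t)\|=\|u\|$, we find

$$\int_{-\infty}^\infty\frac{\|F(t)-u\|^2}{t^2}\,dt=0 .$$

Hence $e^{itT}u=e^{it\alpha}u$ for all $t$. Uniform approximation on $[a,A]$, followed by bounded pointwise limits, gives $\phi(T)u=\phi(\alpha)u$ for all bounded Borel $\phi$.

If the null set $\Sigma$ carries $\mu_u$, then $u=1_\Sigma(T)u=1_\Sigma(\alpha)u$. This vanishes almost everywhere on $S_*$ by Lemma 1.1.1, which proves (ii).

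If $S_*$ has full measure, (ii) leaves no nonzero singular vector. Then (iii) follows from (i) and Lemma 1.1.2. ∎

COROLLARY 1. *The solutions of $Tu=\lambda u$ are exactly the fields in $\mathfrak H$ that vanish almost everywhere off $\{\alpha=\lambda\}$.*

COROLLARY 2. *If $e\in L^2$ is orthogonal to $\mathfrak H$, then the spectral measure of $P\alpha e$ is absolutely continuous.*

*Proof.* Corollary 1 follows from (ii). For singular $u$, (ii) also gives $\langle P\alpha e,u\rangle=\langle e,\alpha u\rangle=\langle e,Tu\rangle=0$, which proves Corollary 2. ∎

Corollary 2 needs no condition on the set where $\nabla\alpha=0$. On the torus, with $D=\nabla$ and $e$ constant, the effective energy of the medium with conductivity $\alpha-z$, $z<a$, is

$$\int(\alpha-z)|e|^2\,ds-\langle(T-z)^{-1}P\alpha e,P\alpha e\rangle .$$

The measure in this representation, of the type used in the theory of composites [16], is therefore absolutely continuous for every bounded $H^1$ conductivity.

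**1.3. An explicit diagonalization.** For smooth coefficients the equivalence in Theorem 1.0.1(iii) is realized by the wave operator.

THEOREM 1.3.1. *Let $S\subset\mathbb R^N$ and $D=\nabla$, acting on scalar functions with Dirichlet conditions. Suppose that $\alpha$ is of class $C^N$ near $\overline S$ and that $\nabla\alpha\ne0$ almost everywhere in $S$. Then*

$$Uu=\lim_{t\to\infty}e^{-it\alpha}e^{itT}u$$

*exists in norm for every $u\in\mathfrak H$. The map $U=W_+^*$ is unitary from $\mathfrak H$ onto the space $\mathfrak W$ of $L^2$ fields parallel to $\nabla\alpha$, and*

$$UT=\alpha U,\qquad \mu_u(\Sigma)=\int_{\alpha^{-1}(\Sigma)}|Uu|^2\,ds .$$

*Proof.* It suffices to show that $W_+$ is onto. Indeed $W_+^*$ is then unitary, and $\langle F(t),W_+^*u\rangle\to\|u\|^2$ gives convergence in norm.

Suppose that a unit vector $u$ is orthogonal to the range of $W_+$. By Sard's theorem the critical values of $\alpha$ on $\overline S$ form a compact null set. The operator $T$ is absolutely continuous, and the complement of the range reduces it. We may therefore assume that $\mu_u$ is supported in a compact interval $J$, interior to a compact interval $J'$ that contains no critical value.

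Write $e^{itT}u=\nabla x(t)$ with $x(t)\in H_0^1$, and put $w(t)=e^{-it\alpha}x(t)$. Then

$$F(t)=\nabla w(t)+it\,w(t)\nabla\alpha. \tag{1.3.1}$$

For $0<\epsilon<1/2$ let $\Lambda=\log(1/\epsilon)$ and

$$X_\epsilon=\int_0^\infty e^{-2\epsilon t}w(t)\nabla\alpha\,dt .$$

We prove three statements as $\epsilon\to0$:

(a) $\langle v,X_\epsilon\rangle=o(\Lambda)$ for every smooth compactly supported field $v$;

(b) $\liminf\Lambda^{-1}|\langle u,X_\epsilon\rangle|\ge1/2$;

(c) $\|X_\epsilon\|=O(\Lambda)$.

By (a) and (c), $X_\epsilon/\Lambda$ tends weakly to zero, contradicting (b).

*Proof of* (a). Since $\mu_u$ is absolutely continuous, $x(t)$ tends weakly to zero in $H_0^1$. Thus $\|w(t)\|\to0$ by Rellich's theorem.

As $t\to\infty$ we have $\langle F(t),v\rangle\to0$ for $v\in\mathfrak W$, by the choice of $u$. The same holds for compactly supported $C^1$ fields with $v\cdot\nabla\alpha=0$, since then $\langle F(t),v\rangle=-\langle w(t),\operatorname{div}v\rangle$. Such fields are dense in $\mathfrak W^\perp$, because $S_*$ is open and of full measure. Hence $F(t)$ tends weakly to zero.

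By (1.3.1), $\langle v,w(t)\nabla\alpha\rangle=o(1/t)$ for every test field $v$. Integration gives (a).

*Proof of* (b). Since $\nabla\alpha$ is bounded, (1.2.3) extends by continuity to all $\theta\in H_0^1$. Apply it to the vector $e^{itT}u$, with $\theta=x(t)$ and $\tau=t$. The first term on the left vanishes. Moreover $\operatorname{Re}k\le0$ everywhere, and $k(-t)=\langle u,F(t)\rangle-1$. Taking real parts gives

$$\operatorname{Im}\langle u,w(t)\nabla\alpha\rangle\le\frac{\operatorname{Re}\langle u,F(t)\rangle-1}{t}\le-\frac1{2t}$$

for all large $t$. Integration gives (b).

*Proof of* (c). The constants $C$ below do not depend on $\lambda$ or $\epsilon$. For real $\lambda$ put $z=\lambda-i\epsilon$ and

$$V=V_\lambda=\int_0^\infty e^{-\epsilon t-i\lambda t}x(t)\,dt,\qquad Y=Y(\lambda)=\int_S|V|\,|\nabla V| .$$

Then $\nabla V=i(T-z)^{-1}u$. Poincaré's inequality for $|V|^2\in W_0^{1,1}$ gives $\int|V|^2\le CY$.

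Let $\phi\ge0$ be continuous and $\Phi(t)=\int_a^t\phi$. Integrating $|V|^2\operatorname{div}(\Phi(\alpha)\nabla\alpha)$ by parts, we obtain

$$\int_S\phi(\alpha)|\nabla\alpha|^2|V|^2\le CY\int_a^A\phi. \tag{1.3.2}$$

Let $K(t)=\epsilon/(\pi(t^2+\epsilon^2))$. The formula for the Fourier transform of $K$ gives

$$X_\epsilon=\nabla\alpha\int K(\alpha-\lambda)V_\lambda\,d\lambda .$$

By Jensen's inequality and (1.3.2),

$$\|X_\epsilon\|^2\le C\int_{-\infty}^\infty Y(\lambda)\,d\lambda. \tag{1.3.3}$$

Outside $J'$ we have $Y\le C\|\nabla V\|^2\le C\operatorname{dist}(\lambda,J)^{-2}$, which contributes $O(1)$.

Now let $\lambda\in J'$ and $\mathcal E=\int|\alpha-z|\,|\nabla V|^2$. The function $|\nabla\alpha|+|\alpha-\lambda|$ is bounded away from zero on $\overline S$, uniformly in $\lambda$. Thus (1.3.2) yields $\int|V|^2/|\alpha-z|\le C\Lambda Y$. By the Schwarz inequality $Y^2\le C\Lambda Y\mathcal E$, that is,

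$$Y\le C\Lambda\,\mathcal E. \tag{1.3.4}$$

To bound $\mathcal E$, use the equation $\langle(\alpha-z)\nabla V,\nabla\eta\rangle=i\langle u,\nabla\eta\rangle$ with $\eta=V(\alpha-z)/|\alpha-z|$. The derivative of $(t-z)/|t-z|$ has modulus $\epsilon/|t-z|^2$, so

$$\mathcal E\le\int\frac{\epsilon|V||\nabla\alpha|}{|\alpha-z|}\Big(|\nabla V|+\frac{|u|}{|\alpha-z|}\Big)+\int|u|\,|\nabla V| .$$

Put

$$\sigma_1=\epsilon\|\nabla V\|^2+\int\frac{\epsilon|u|^2}{|\alpha-z|^2},\qquad \sigma_2=\int\frac{|u|^2}{|\alpha-z|}.$$

The Schwarz inequality and (1.3.2) give $\mathcal E\le C\sqrt{Y\sigma_1}+\sqrt{\mathcal E\sigma_2}$, and hence $\mathcal E\le C\sqrt{Y\sigma_1}+\sigma_2$. Together with (1.3.4) this implies

$$Y\le C(\Lambda^2\sigma_1+\Lambda\sigma_2).$$

Finally $\int_{\mathbb R}\sigma_1\,d\lambda=2\pi$ by the spectral theorem and Fubini's theorem, and $\int_{J'}\sigma_2\,d\lambda\le C\Lambda$. Substitution in (1.3.3) proves (c). ∎

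**1.4. Limits of the theory.** We give three examples, all with $D=\nabla$ and Dirichlet conditions.

*The exponent in $\alpha\in W^{1,2}$ cannot be lowered.* Let $S$ be a spherical shell, and let $\rho$ be the radial harmonic function equal to $-1$ and $1$ on its two boundary spheres. Given $1\le p<2$, choose $\beta$ with $1-1/p<\beta<1/2$, and put

$$\alpha=2+|\rho|^\beta\operatorname{sgn}\rho,\qquad x=\frac{|\rho|^{1-\beta}-1}{1-\beta}.$$

Then $\alpha$ is Hölder continuous, $\alpha\in W^{1,p}$, $\nabla\alpha\ne0$ almost everywhere, and $x\in H_0^1$. The field $(\alpha-2)\nabla x=\nabla\rho$ is divergence free, so $\nabla x$ is an eigenvector of $T$. With this initial error CG terminates in one step.

*Singular continuous spectrum can occur when $S_*$ is not of full measure.* On a ball take a smooth radial $\alpha$ that is strictly increasing in the radius, with derivative vanishing on a Cantor set $C$ of radii of positive measure. On radial fields $T$ is multiplication by $\alpha$. The spectral measure of $1_C(|s|)\,s/|s|$ has no atoms and is carried by the null set $\alpha(C)$.

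*The weight must be scalar.* On $(0,\pi)^2$ precondition $-\alpha_1\partial_1^2-\alpha_2\partial_2^2$ by the Laplacian, with constants $0<\alpha_1<\alpha_2$. The functions $\sin js_1\sin ls_2$ form a complete set of eigenfunctions. Their eigenvalues $(\alpha_1j^2+\alpha_2l^2)/(j^2+l^2)$ are dense in $[\alpha_1,\alpha_2]$. The spectrum is again an interval, but it is pure point.

We have not determined whether $W_+$ maps onto the absolutely continuous subspace for every coefficient in $H^1$ with $\nabla\alpha\ne0$ almost everywhere.

## 2. The conjugate gradient iteration.

**2.0. The iteration and its measure.** Let $g,u_0\in\mathfrak H$ be real, let $h=T^{-1}g$, and set $p_0=r_0=g-Tu_0$. As long as $r_n\ne0$, define

$$c_n=\frac{\|r_n\|^2}{\langle Tp_n,p_n\rangle},\qquad u_{n+1}=u_n+c_np_n,\qquad r_{n+1}=r_n-c_nTp_n,$$

$$b_n=\frac{\|r_{n+1}\|^2}{\|r_n\|^2},\qquad p_{n+1}=r_{n+1}+b_np_n .$$

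Put $E_n=\int\alpha|h-u_n|^2$ and $\mu=\mu_{r_0}$. We use the standard facts [1], [2], [5] that

$$E_n=\min\int R(\lambda)^2\,\frac{d\mu(\lambda)}{\lambda},\qquad E_n=\sum_{j\ge n}c_j\|r_j\|^2, \tag{2.0.1}$$

where the minimum is over real polynomials of degree at most $n$ with $R(0)=1$.

If $\mu$ has infinite support, let $\pi_n$ be its orthonormal polynomials. Then $r_n=\pi_n(T)r_0/\pi_n(0)$, and the off-diagonal coefficients of their three-term recurrence are $\sqrt{b_n}/c_n$.

**2.1. Absence of superlinear convergence.**

THEOREM 2.1.1. *Under the assumptions of §1.0, suppose that $h-u_0$ does not vanish almost everywhere on $S_*$. Then there are constants $C,\rho>0$, depending on the data, such that*

$$E_n\ge C\rho^{2n}\qquad\text{for all }n.$$

*If $\nabla\alpha\ne0$ almost everywhere, this holds for every right-hand side and every $u_0\ne h$.*

*Proof.* By Theorem 1.0.1(ii), $h-u_0$ is not singular, and so neither is $r_0=T(h-u_0)$. Thus $\mu'\ge\delta>0$ on a set of measure $\sigma>0$. For the minimizing polynomial in (2.0.1), $R^2\le2AE_n/(\delta\sigma)$ on a subset of measure at least $\sigma/2$.

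Remez's inequality [17] gives $\sup_I|R|\le(4|I|/|\Sigma|)^n\sup_\Sigma|R|$ for a measurable subset $\Sigma$ of an interval $I$. Take $I=[0,A]$ and use $R(0)=1$ to obtain

$$E_n\ge\frac{\delta\sigma}{2A}\Big(\frac{\sigma}{8A}\Big)^{2n}.\qquad∎$$

The theorem also restricts discretized methods. Take $u_0=0$ and Galerkin subspaces whose orthogonal projections $P_j$ converge strongly to the identity. The moments of the spectral measure of $P_jg$ for $P_jTP_j$ converge to those of $\mu$. These measures are supported in $[a,A]$, so they converge weakly. By (2.0.1), the discrete error measure after $n$ steps tends to $E_n$.

Hence, under the hypothesis of the theorem, no superlinear estimate can hold uniformly in the mesh, even for one fixed right-hand side.

**2.2. The exact convergence factor.** Call $r_0$ *full* if $\mu'>0$ almost everywhere on $[a,A]$.

For such a measure, Rakhmanov's theorem [18] states that the diagonal and off-diagonal recurrence coefficients tend to $(A+a)/2$ and $(A-a)/4$. The accompanying ratio asymptotics give $|\pi_n(0)/\pi_{n+1}(0)|\to q$. Since $\|r_n\|=1/|\pi_n(0)|$, the formulas of §2.0 show that for a full residual

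$$b_n\to q^2,\qquad c_n\to\frac4{(\sqrt A+\sqrt a)^2},\qquad \frac{E_{n+1}}{E_n}\to q^2. \tag{2.2.1}$$

We give two classes of data for which this happens.

THEOREM 2.2.1. *Under the assumptions of §1.0, let $r_0=g_0+\sum_{j\ge1}\xi_jg_j$. Suppose that the $g_j$ are real, that $g_1,g_2,\dots$ span a dense subspace of $\mathfrak H$, that the $\xi_j$ are independent real random variables without atoms, and that the series converges almost surely. Then almost surely $r_0$ is full and (2.2.1) holds. This includes every nondegenerate Gaussian distribution on the real part of $\mathfrak H$.*

*Proof.* By Theorem 1.0.1(i), the absolutely continuous component of any $u$ is represented by a function $\hat u\in L^2([a,A];\ell^2)$, and $\mu_u'=|\hat u|^2$. The $\hat g_j$, $j\ge1$, span a dense subspace. Therefore the sets $\Sigma_j=\{\hat g_j\ne0\}$ cover almost all of $[a,A]$.

Fix $j$ and condition on the other variables, so that $r_0=g'+\xi_jg_j$. The sets $\{\lambda\in\Sigma_j:\hat g'+\xi\hat g_j=0\}$ are disjoint for distinct $\xi$, so only countably many have positive measure. Thus almost surely $\mu'>0$ almost everywhere on $\Sigma_j$. There are countably many $j$, and the result follows. ∎

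COROLLARY 1. *Every finite absolutely continuous measure on $[a,A]$ is the spectral measure of a real initial residual. If $\nabla\alpha\ne0$ almost everywhere, no other measure occurs, and the set of possible sequences $(E_n)$ depends only on $a$ and $A$.*

*Proof.* Given a density $\nu$, apply the function $\sqrt{\nu/\mu'}$ of $T$ to the absolutely continuous component of a full residual. The rest follows from Theorem 1.0.1(iii) and (2.0.1). ∎

THEOREM 2.2.2. *Let $S\subset\mathbb R^N$, and suppose in addition that $\alpha$ is continuous on $\overline S$ and constant on $\partial S$. Let $x_0\in H^1(S)$ be any nonconstant real harmonic function. Apply Poisson-preconditioned CG, starting from $x_0$, to*

$$\operatorname{div}(\alpha\nabla x)=0,\qquad x-x_0\in H_0^1(S).$$

*Then the initial residual $r_0=-P\alpha\nabla x_0$ is full, and (2.2.1) holds.*

*Proof.* Let $\alpha_0$ be the boundary value of $\alpha$. For $\alpha_0<t<A$ we show that $\mu'>0$ almost everywhere on $(\alpha_0,t)$. The same argument with $-\alpha$ in place of $\alpha$ treats $(a,\alpha_0)$.

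For $\operatorname{Im}z>0$ define $x_z\in x_0+H_0^1$ by $\nabla x_z=\nabla x_0+(T-z)^{-1}r_0$. Then

$$\operatorname{div}((\alpha-z)\nabla x_z)=0. \tag{2.2.2}$$

Choose a ball $B$ whose double $2B$ lies in $\{\alpha>t\}$. Since $x_0$ is not constant on $B$, there is a real $f\in C_c^\infty(B)$ with $\int f=0$ and $\int fx_0\ne0$.

The function $\Psi(z)=\int fx_z$ is a nonzero constant plus the Cauchy transform of a finite measure. It is therefore of bounded type in the upper half-plane and not identically zero. Such a function has nonzero boundary values almost everywhere.

Fix $\lambda\in(\alpha_0,t)$, and let $z=\lambda+i\epsilon$ with $0<\epsilon<t-\lambda$. Put

$$\chi=\min\big(1,(\alpha-\lambda)_+/\epsilon\big),\qquad \beta=(\alpha-\lambda)\chi .$$

Both have compact support in $S$, and we extend them by zero to a ball $S'\supset S$. For $0<\delta<1$ let $\psi$ minimize

$$\tfrac12\int_{S'}(\beta+\delta)|\nabla\psi|^2-\int f\psi$$

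over $H^1(S')$, normalized to have mean zero on $2B$. The constants below do not depend on $\epsilon$ or $\delta$.

On $2B$ we have $\beta\ge t-\lambda$. Poincaré's inequality on $2B$ therefore gives

$$\int(\beta+\delta)|\nabla\psi|^2+\int_{2B}\psi^2\le C .$$

The local boundedness theorem for uniformly elliptic equations [19, Theorem 8.17] gives $|\psi|\le C$ on $B$. Truncating $\psi$ at this height does not increase the functional. By uniqueness of the minimizer up to constants, $|\psi|\le C$ on all of $S'$.

Let $\nu(\Sigma)=\int_{\alpha^{-1}(\Sigma)}|\nabla\alpha|^2$. Test (2.2.2) with $\chi\psi$. We have $\epsilon\chi^2\le\beta$, and $|\alpha-z|\le\sqrt2\,\epsilon$ wherever $\nabla\chi\ne0$. Hence

$$\Big|\int\beta\,\nabla x_z\cdot\nabla\psi\Big|\le C\|\nabla x_z\|\,\big(\epsilon+\nu([\lambda,\lambda+\epsilon])\big)^{1/2}.$$

Next test the equation for $\psi$ with $\zeta x_z$, where $\zeta\in C_c^\infty(S)$ equals $1$ near $\{\alpha\ge\lambda\}$. This shows that the integral on the left is $\Psi(z)+O(\sqrt\delta)$ for fixed $z$. Letting $\delta\to0$, we find

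$$|\Psi(\lambda+i\epsilon)|^2\le C\,\epsilon\|\nabla x_z\|^2\Big(1+\frac{\nu([\lambda,\lambda+\epsilon])}{\epsilon}\Big).$$

For almost every $\lambda$, the last factor stays bounded as $\epsilon\to0$, and $\epsilon\|\nabla x_z\|^2\to\pi\mu'(\lambda)$ by Fatou's theorem. The left side has a nonzero limit almost everywhere, so $\mu'>0$ almost everywhere on $(\alpha_0,t)$. ∎

**2.3. The shape of the residuals.** Let $d\omega=d\lambda/(\pi\sqrt{(\lambda-a)(A-\lambda)})$. A theorem of Máté, Nevai and Totik [20] states that, if $\mu$ is supported in $[a,A]$ and $\mu'>0$ almost everywhere there, then

$$\int\phi\,\pi_n^2\,\mu'\,d\lambda\to\int\phi\,d\omega\qquad\text{for every bounded measurable }\phi. \tag{2.3.1}$$

Theorem 1.3.1 lets us transfer this information from the spectrum to the domain $S$.

THEOREM 2.3.1. *Under the assumptions of Theorem 1.3.1, let $r_0$ be full. Then there are a fixed complex field $v$ parallel to $\nabla\alpha$, and scalar functions $\psi_n$ of one variable, such that*

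$$\Big\|\frac{r_n}{\|r_n\|}-2\operatorname{Re}\big(\psi_n(\alpha)v\big)\Big\|\to0 .$$

*In particular, the fraction of $\|r_n\|^2$ carried by the component tangent to the level surfaces of $\alpha$ tends to zero. Moreover, for every continuous $\phi$,*

$$\frac1{\|r_n\|^2}\int_S\phi(\alpha)|r_n|^2\,ds\to\int\phi\,d\omega .$$

*Proof.* The measure $\mu$ is absolutely continuous. The real vector $y=\mu'(T)^{-1/2}r_0$ has spectral density $1_{[a,A]}$, and

$$r_n/\|r_n\|=\phi_n(T)y,\qquad \phi_n=\pm\pi_n\sqrt{\mu'} .$$

The $\phi_n$ are orthonormal in $L^2(\mathbb R)$. Their squares converge weakly in $L^1$ by (2.3.1), and are therefore uniformly integrable.

Write $\phi_n(\lambda)=\int\hat\phi_n(t)e^{it\lambda}dt$, and let $\psi_n$ be the part of this integral with $t>0$. Then $\psi_n$ tends weakly to zero, and $\phi_n(T)y=2\operatorname{Re}(\psi_n(T)y)$. The functions $|\psi_n|^2$ are also uniformly integrable. To see this, split $\phi_n$ into a bounded part and a part that is small in $L^2$, and use the boundedness of the Riesz projection on $L^4$ and on $L^2$.

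For $u\in\mathfrak H$ with bounded spectral density, and $\psi\in L^2(\mathbb R)$, put

$$Z_u\psi=\psi(T)u-\psi(\alpha)Uu .$$

By Theorem 1.3.1,

$$\|Z_u\psi\|^2\le4\int|\psi|^2\mu_u'\,d\lambda. \tag{2.3.2}$$

With $v=Uy$, the first assertion will follow from $Z_y\psi_n\to0$.

Choose $\theta_j\in C_c^\infty(S_*)$ with $\theta_j\nabla\alpha\to v$. The spectral density $\nu_j$ of $\theta_j\nabla\alpha$ for multiplication by $\alpha$ is continuous, as one sees by using $\alpha$ as a local coordinate. Also $\nu_j\to1_{[a,A]}$ in $L^1$.

Take smooth $\chi_j$ with values in $[0,1]$, equal to $1$ where $\nu_j\le2$ and to $0$ where $\nu_j\ge3$. Set $y_j=W_+(\chi_j(\alpha)\theta_j\nabla\alpha)$. Then $\mu'_{y_j}\le3$, and $y_j\to y$ because $\int_{\{\nu_j>2\}}\nu_j\to0$.

The densities $\mu'_{y-y_j}$ are thus bounded by $8$ and tend to zero in $L^1$. By (2.3.2) and uniform integrability,

$$\sup_n\|Z_{y-y_j}\psi_n\|\to0\qquad\text{as }j\to\infty .$$

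For fixed $j$,

$$Z_{y_j}\psi_n=\int_0^\infty\hat\phi_n(t)\,\big(e^{itT}y_j-e^{it\alpha}Uy_j\big)\,dt .$$

The kernel is bounded in norm, and by (1.1.2) its norm is square integrable in $t$. This is therefore a Hilbert–Schmidt operator applied to a weakly null sequence, and $Z_{y_j}\psi_n\to0$. It follows that $Z_y\psi_n\to0$.

For the last assertion, note that $(\alpha-T)\nabla x=-(I-P)(x\nabla\alpha)$. By Rellich's theorem, $\alpha-T$ is compact from $\mathfrak H$ to $L^2$. The same then holds for $\phi(\alpha)-\phi(T)$, first for polynomials and then for continuous $\phi$. The normalized residuals are orthonormal and so tend weakly to zero. We may therefore replace $\phi(\alpha)$ by $\phi(T)$ in the limit and apply (2.3.1). ∎

## REFERENCES

[1] J. W. DANIEL, *The conjugate gradient method for linear and nonlinear operator equations*, SIAM J. Numer. Anal., 4 (1967), pp. 10–26.

[2] M. R. HESTENES AND E. STIEFEL, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

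[3] R. M. HAYES, *Iterative methods of solving linear problems on Hilbert space*, Nat. Bur. Standards Appl. Math. Ser., 39 (1954), pp. 71–104.

[4] O. AXELSSON AND J. KARÁTSON, *Equivalent operator preconditioning for elliptic problems*, Numer. Algorithms, 50 (2009), pp. 297–380.

[5] J. MÁLEK AND Z. STRAKOŠ, *Preconditioning and the Conjugate Gradient Method in the Context of Solving PDEs*, SIAM, Philadelphia, 2015.

[6] B. F. NIELSEN, A. TVEITO AND W. HACKBUSCH, *Preconditioning by inverting the Laplacian: an analysis of the eigenvalues*, IMA J. Numer. Anal., 29 (2009), pp. 24–42.

[7] T. GERGELITS, B. F. NIELSEN AND Z. STRAKOŠ, *Generalized spectrum of second order differential operators*, SIAM J. Numer. Anal., 58 (2020), pp. 2193–2211.

[8] B. F. NIELSEN AND Z. STRAKOŠ, *A simple formula for the generalized spectrum of second order self-adjoint differential operators*, SIAM Rev., 66 (2024), pp. 125–146.

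[9] T. GERGELITS, K.-A. MARDAL, B. F. NIELSEN AND Z. STRAKOŠ, *Laplacian preconditioning of elliptic PDEs: localization of the eigenvalues of the discretized operator*, SIAM J. Numer. Anal., 57 (2019), pp. 1369–1394.

[10] E. M. BARSTON, *Electrostatic oscillations in inhomogeneous cold plasmas*, Ann. Physics, 29 (1964), pp. 282–303.

[11] A. NICOLOPOULOS, M. CAMPOS PINTO, B. DESPRÉS AND P. CIARLET, JR., *Degenerate elliptic equations for resonant wave problems*, IMA J. Appl. Math., 85 (2020), pp. 132–159.

[12] Y. COLIN DE VERDIÈRE AND L. SAINT-RAYMOND, *Attractors for two-dimensional waves with homogeneous Hamiltonians of degree 0*, Comm. Pure Appl. Math., 73 (2020), pp. 421–462.

[13] S. DYATLOV AND M. ZWORSKI, *Microlocal analysis of forced waves*, Pure Appl. Anal., 1 (2019), pp. 359–384.

[14] M. ROSENBLUM, *The absolute continuity of Toeplitz's matrices*, Pacific J. Math., 10 (1960), pp. 987–996.

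[15] J. M. COOK, *Convergence to the Møller wave-matrix*, J. Math. and Phys., 36 (1957), pp. 82–87.

[16] K. GOLDEN AND G. PAPANICOLAOU, *Bounds for effective parameters of heterogeneous media by analytic continuation*, Comm. Math. Phys., 90 (1983), pp. 473–491.

[17] P. BORWEIN AND T. ERDÉLYI, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[18] E. A. RAKHMANOV, *On the asymptotics of the ratio of orthogonal polynomials. II*, Math. USSR-Sb., 46 (1983), pp. 105–117.

[19] D. GILBARG AND N. S. TRUDINGER, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[20] A. MÁTÉ, P. NEVAI AND V. TOTIK, *Strong and weak convergence of orthogonal polynomials*, Amer. J. Math., 109 (1987), pp. 239–281.
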